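# Two-Output Frequency Estimation With Unknown Complex Gain: Volume and Tolerance of the Identifying Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Almost every linear sketch with three outputs identifies the frequency of a complex tone with unknown nonzero complex gain. With two outputs, both identifying and aliased sketches fill open sets. We measure these sets when the number $L$ of samples is large. A uniformly random two-dimensional row space identifies frequency with probability $\exp(-L\log L+O(L\log\log L))$. For $L\log^4L\le K\le L^2$, it has at most $K$ alias pairs with probability $(\Theta(K/L^2))^L$. The obstruction persists around every whitened two-output design. Independent complex Gaussian weight errors of relative size $\varepsilon$, with $CL^{-1/2}\log^2L\le\varepsilon\le1$, create at least $c\varepsilon^2L^2$ alias pairs with probability at least $1-2^{-L}$. A design built from a lattice cycle remains identifying with high probability for $\varepsilon\le c(L\log L)^{-1/2}$, so the tolerance exponent $1/2$ is sharp. Finally, all but an exponentially small fraction of the identifying two-output designs retain at most a fraction $L^{-2+o(1)}$ of the Fisher information at their worst frequency, whereas the unconstrained optimum is of order $L^{-1}$.

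**Index Terms**—Frequency estimation, random compression, global identifiability, Fisher information, large deviations, self-intersections.

## I. Introduction

Compression matrices are often drawn at random, and designed matrices are realized with errors. In either case it matters how many good sketches there are. For a tone with unknown complex gain, a two-output sketch maps the frequency circle to a closed curve on the Riemann sphere. Each self-intersection is a pair of frequencies that no amount of data can separate. This paper measures the set of sketches whose curve has few self-intersections or none.

The starting point is the rank dichotomy of Rasooli [1]. With at least three outputs, the non-identifying designs have positive codimension. With two outputs, an adjacent pair of samples identifies frequency, while a winding argument excludes a chamber around the information optimum. That chamber has measure below $L^{-(2L-4)}$ (Section II), so [1] leaves open whether identification with two outputs is common or rare. We show that the excluded set can be enlarged to everything except a fraction $L^{-(1+o(1))L}$, and no further.

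Fisher information after random compression is analyzed in [2], and compressive arrays are designed against both variance and false detection in [3]. For polynomial and trigonometric curves, there are bounds on the largest number of self-intersections [4], [5] and on its expectation [6]. The closest antecedent in spirit is combinatorial. A planar set of $L$ points supports at most $C^L$ crossing-free polygons [7], so a polygon with independent uniform vertices is simple with probability at most $C^L/L!$. The counting bound extends to edges with boundedly many bends, but fails for general monotone arcs [8]. Here the arcs are curved, and each depends on all $L$ vertices.

We prove three results, each for two outputs and large $L$.

1. **Volume.** The identifying designs have measure between $(c/L)^L$ and $(C\log^4L/L)^L$. For $L\log^4L\le K\le L^2$, the measure of the designs with at most $K$ alias pairs is determined up to a factor $C^L$.
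2. **Tolerance.** The largest Gaussian weight error that a whitened design can withstand is $L^{-1/2}$ up to logarithmic factors. An explicit design attains this scale.
3. **Typical information.** Conditional on identification, the retained information is at most $L^{-2+o(1)}$ with overwhelming probability. Identifying designs with information at least $cL^{-2}$ already have measure at least $(c/L)^L$.

**Table I. Closest earlier work.**

| Line of work | What it provides | What is added here |
|---|---|---|
| Single-tone sketches [1] | Generic identification from rank three; an aliased chamber at rank two | Measure and tolerance of the identifying set at rank two |
| Random and designed compression [2], [3] | Local information laws; design procedures | Information conditional on global identification |
| Self-intersections [4]–[6] | Maximal and expected counts | The lower tail, down to zero |
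| Crossing-free structures [7], [8] | Exponential counts for straight or polygonal edges | A volume bound for rational curves of growing degree |

Several tools are borrowed. The cell decomposition uses the random sampling of Clarkson and Shor [9], with the dependence on crossings found in [10]. Bracketing of $k$-monotone functions is studied in [11], and cutting algebraic curves at zeros of derivatives comes from the Yomdin–Gromov method [12]. Folding a signal curve through a square goes back to Shannon [13]. The information bound adapts Kaufman's energy argument for projections [14].

## II. Experiment and Alias Geometry

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $L$ exceeds an absolute constant. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and
$$a_L(\omega)=(1,e^{i\omega},\dots,e^{i(L-1)\omega})^{\mathsf T}.$$
As in [1], a known rank-two matrix $B\in\mathbb C^{2\times L}$ is applied to $\alpha a_L(\omega)$ plus white Gaussian noise, where $\alpha\in\mathbb C^\times$ is unknown. Write
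$$h=Ba_L=(f_0,f_1)^{\mathsf T},\qquad \gamma=f_1/f_0=x+iy .$$

An *alias pair* is an unordered pair of distinct frequencies at which the two values of $h$ are linearly dependent. Let $N(B)$ be the number of alias pairs. A zero of $h$ makes it infinite. The sketch is *globally identifying* (GI) if $N(B)=0$, and *regular-GI* if, in addition, its projective curve is immersed.

With $P$ the projector onto the range of $B^*$ and $S_L=L(L^2-1)/12$, the worst-frequency retained information of [1] is
$$F(B)=S_L^{-1}\inf_{\omega\in\mathbb T,\ z\in\mathbb C}\|P(a_L'(\omega)-za_L(\omega))\|^2 .$$
Its maximum is $6(L-1)/(L(L+1))<6/L$ [1, Thm. 4]. Let $s_-\le s_+$ be the singular values of $B$, and let $\sigma=|\gamma'|/(1+|\gamma|^2)$ be the spherical speed. If $h$ has no zero, then $\inf_z\|h'-zh\|=\|h\|\sigma$, and so
$$s_+^{-2}\inf_\omega\|h\|^2\sigma^2\ \le\ S_LF(B)\ \le\ s_-^{-2}\inf_\omega\|h\|^2\sigma^2. \tag{1}$$

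Both $N$ and $F$ depend only on the row space. Let $G\in\mathbb C^{2\times L}$ have independent $\mathcal{CN}(0,1/L)$ entries. Its row space is uniform on the Grassmannian and independent of $GG^*$.

For comparison, the chamber of [1] is defined by $u_1,u_2<(4L-1)/(4L^2)$, where $u_1,u_2$ are the squared sines of the principal angles to a fixed plane. Their classical joint density is proportional to $(u_1u_2)^{L-4}(u_1-u_2)^2$. By homogeneity, the chamber has measure $((4L-1)/(4L^2))^{2L-4}$.

### A. Independent Points on the Response Curve

Define the $2L$ *marks*
$$w_j=\gamma(2\pi j/L),\qquad w_j'=\gamma((2j+1)\pi/L),\qquad 0\le j<L.$$
Let $\nu$ be the spherical probability measure on $\mathbb C$, with density $\pi^{-1}(1+|w|^2)^{-2}$.

Take $B=B_0+\varepsilon G$ with $\|B_0\|_F^2\le2$ and $0<\varepsilon\le1$. The vectors $h(2\pi j/L)$ are independent with laws $\mathcal{CN}(m_j,\varepsilon^2I_2)$, where $\sum_j\|m_j\|^2\le2L$. Integration over the complex line spanned by a unit vector $u$ shows that the $\nu$-density of $w_j$ at that line is
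$$\Big(1+\frac{|u^*m_j|^2}{\varepsilon^2}\Big)\exp\Big(-\frac{\|m_j\|^2-|u^*m_j|^2}{\varepsilon^2}\Big)\le1+\frac{\|m_j\|^2}{\varepsilon^2}.$$
By the arithmetic–geometric mean inequality, all Borel sets $E_j$ satisfy
$$\mathbb P(w_j\in E_j\text{ for all }j)\le(3/\varepsilon^2)^L\prod_j\nu(E_j). \tag{2}$$

## III. Unavoidable Aliases

**Theorem 1 (Alias lower bound).** *Let $B_0\in\mathbb C^{2\times L}$ satisfy $\|B_0\|_F^2\le2$. For $0<\varepsilon\le1$ and $K\ge0$,*
$$\mathbb P\big(N(B_0+\varepsilon G)\le K\big)\le\Big(C\,\frac{K+L\log^4L}{\varepsilon^2L^2}\Big)^L. \tag{3}$$

*Proof mechanism.* Put
$$p=\frac{L}{K+L\log^4L},\qquad M=pL. \tag{4}$$
The claim is trivial if $M<1$. Otherwise, cut the curve at its vertical tangents and keep each arc with probability $p$. The kept arcs, together with vertical walls, divide the plane into $O(M)$ cells. Since the curve has few crossings, it changes cell only $O(L)$ times. The cells and the whole itinerary can then be recorded in $O(L)$ bits.

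Supplementary Lemma 8 carries this out. Outside a null set of sketches, it covers the possible vectors $(w_j)$ by $C^L$ product sets, each of $\nu^L$-measure at most $(C/M)^L$. A union bound with (2) gives (3).

Taking $K=c\varepsilon^2L^2$ gives the following statement about weight errors.

**Corollary 2 (Tolerance ceiling).** *If $B_0$ has two orthonormal rows and $CL^{-1/2}\log^2L\le\varepsilon\le1$, then $N(B_0+\varepsilon G)>c\varepsilon^2L^2$ with probability at least $1-2^{-L}$.*

These aliases belong to the realized matrix. Measuring the weight errors afterward does not remove them.

## IV. Lattice Design and the Volume Law

**Proposition 3 (A design at the tolerance scale).** *There is a matrix $B_\star$ with two orthonormal rows such that, for each $0\le\varepsilon\le c(L\log L)^{-1/2}$, the sketch $B_\star+\varepsilon G$ is regular-GI and has $F\ge cL^{-2}$ with probability at least $1-1/L$.*

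Before whitening, its response curve is a smoothed Hamiltonian cycle of a square lattice with mesh of order $L^{-1/2}$. The speed is of order $L^{1/2}$. A band-limited perturbation of amplitude $\varepsilon$ changes position by $O(\varepsilon)$ and velocity by $O(\varepsilon L)$. Thus distant collisions and local loops are both excluded up to the same amplitude $cL^{-1/2}$. The proof follows Supplementary Lemma 9.

**Theorem 4 (Volume law).** *For $0\le K\le L^2$,*
$$\Big(c\,\frac{K+L}{L^2}\Big)^L\le\mathbb P(N(G)\le K)\le\Big(C\,\frac{K+L\log^4L}{L^2}\Big)^L. \tag{5}$$
*In particular, $\log\mathbb P(G\text{ is GI})=-L\log L+O(L\log\log L)$. Moreover,*
$$\mathbb P\big(G\text{ is regular-GI and }F(G)\ge cL^{-2}\big)\ge(c/L)^L. \tag{6}$$

*Proof mechanism.* The upper bound is Theorem 1 with $B_0=0$ and $\varepsilon=1$. For the lower bound, perturbing both rows of the lattice design at amplitude $L^{-1/2}$ would give only $(c/L)^{2L}$. Instead we let $f_0$ vary at constant amplitude and make $f_1$ follow it, so that the ratio barely moves. A spectral taper keeps both rows inside the aperture at a volume cost $c^L$. Supplementary Lemma 10 proves (6), and Lemma 11 treats larger $K$.

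## V. Information of a Typical Identifying Design

**Theorem 5 (Information threshold).** *For every $\lambda\ge1$,*
$$\mathbb P\big(G\text{ is GI and }F(G)\ge\lambda L^{-2}\big)\le\Big(\frac{C\log^5L}{\lambda^{1/8}L}\Big)^L. \tag{7}$$
*Consequently, conditional on GI, $F(G)\le CL^{-2}\log^{40}L$ with probability at least $1-2^{-L}$.*

*Proof mechanism.* By (1), large information forces a long curve. A long simple curve produces thin cells. The midpoints $w_j'$ must also lie in cells of small area, and they are tied to the $w_j$ by trigonometric interpolation. Thin cells make this an additional restriction, which Supplementary Lemmas 12–13 quantify. The conditional statement follows on dividing (7) by (6).

**Table II. Measure of rank-two design classes.**

| Class | Measure |
|---|---|
| At most $K$ alias pairs, $L\log^4L\le K\le L^2$ | $(\Theta(K/L^2))^L$ |
| GI | $L^{-(1+o(1))L}$ |
| GI with $F\ge cL^{-2}$ | $L^{-(1+o(1))L}$ |
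| GI with $F\ge L^{-2+\eta}$, $\eta>0$ fixed | at most $L^{-(1+\eta/8-o(1))L}$ |

## VI. Discussion and Limits

Passing from three outputs to two lowers the probability of identification from one to $L^{-(1+o(1))L}$. Allowing $L$ alias pairs does not change this leading exponent. Independent uniform trials therefore need superexponentially many draws, on average, to find a design with even $o(L^2)$ alias pairs.

Several questions remain. The factor $\log^4L$ in (5) is the cost of describing an arc, and we do not know whether it can be removed. The exponent $1/8$ in (7) is not claimed to be sharp. Theorem 5 is an upper bound for typical identifying designs. It gives neither a typical lower bound on $F$ nor the supremum of $F$ under the GI constraint. All results concern an unrestricted nonzero complex gain, and the tolerance statements concern independent Gaussian errors.

## VII. Conclusion

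For large $L$, the two-output sketches that identify frequency occupy a fraction $L^{-(1+o(1))L}$ of the Grassmannian. Their best tolerance to Gaussian weight errors is $L^{-1/2+o(1)}$, and nearly all of them retain at most a fraction $L^{-2+o(1)}$ of the information. One lattice construction attains the volume and tolerance exponents while retaining information at least $cL^{-2}$.

# Supplementary Material

The numbering continues from the main text. The norms $\|\cdot\|_2$ and convolutions of functions on $\mathbb T$ use normalized measure.

*Imported results.* Besides elementary identities, the proofs rely on four standard facts.

- **Bernstein's inequality** [15]. A trigonometric polynomial of degree $d$ satisfies $\|f'\|_\infty\le d\|f\|_\infty$.
- **Jackson's kernel** [15]. The multiple $J$ of $(\sin(rt/2)/\sin(t/2))^4$ with mean one has degree $2r-2$ and satisfies $\int_{-\pi}^{\pi}|t|J(t)\,dt\le C/r$.
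- **Šidák's inequality** [16]. Centered jointly Gaussian real variables satisfy $\mathbb P(|X_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|X_i|\le t_i)$.
- **Rice's formula** [17, Ch. 6]. Let $Z$ be a Gaussian field from an open planar set to $\mathbb R^2$, with smooth paths and nondegenerate one-point densities $p_{Z(t)}$. The expected number of zeros in a Borel subset is the integral over that subset of $\mathbb E[|\det Z'(t)|\mid Z(t)=0]\,p_{Z(t)}(0)$.

## SI. Short Descriptions and the Covering Bound

**Lemma 6 (Brackets of high order).** *Let $k=2s\ge4$ and $y:[0,1]\to[-1,1]$. Suppose that a set $Z\supset\{0,1\}$ of at most $b$ points divides $[0,1]$ into open intervals on each of which $y$ is $C^k$ and $y^{(k)}$ does not change sign. Then $y$ has a description of at most $Cbk^3$ bits that determines Borel functions $y^-\le y\le y^+$ with $\int_0^1(y^+-y^-)\le Cbk2^{-k}$.*

*Proof.* First suppose that $[a-k\delta,a+k\delta]$ lies in one of the open intervals, and rescale so that $a=0$ and $\delta=1$. Let $\mathsf T$ be the unit shift and $\mathsf D=\mathsf T-1$. The differences $\mathsf D^ky(i)$, $-k\le i\le0$, have a common sign, and
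$$\Big|\sum_{l=0}^k\binom kl\mathsf D^ky(l-k)\Big|=|(\mathsf T^2-1)^ky(-k)|\le2^k .$$
Hence $|\mathsf D^ky(-s)|\le2^k/\binom ks$.

Let $P_1$ and $P_2$ be the polynomials of degree below $k$ that interpolate $y$ at $-s,\dots,s-1$ and at $-s+1,\dots,s$. Put $\Omega(t)=\prod_{|i|<s}(t-i)$. For $t\in[0,1]$, the two interpolation errors are values of $y^{(k)}/k!$ multiplied by $(t+s)\Omega(t)$ and by $(t-s)\Omega(t)$. They have opposite signs, so $y(t)$ lies between $P_1(t)$ and $P_2(t)$. Since $|\Omega(t)|\le s!(s-1)!$ and $\binom ks\ge2^k/\sqrt{2k}$,
$$|y-P_1|\le|P_2-P_1|=\frac{|\mathsf D^ky(-s)|\,|\Omega|}{(k-1)!}\le\frac{2^{k+1}}{\binom ks^2}\le4k2^{-k}\quad\text{on }[0,1].$$
The moduli of the Lagrange basis polynomials sum to at most $2^{k-1}$ there. Rounding the nodal values to multiples of $4^{-k}$ therefore leaves an error of at most $5k2^{-k}$.

Return to the original scale. For each point of $Z$, record a closed dyadic interval of length $2^{-k}$ containing it, and let $Z^*$ be their union. Call a dyadic interval $[a,a+\delta]\subset[0,1]$ with $\delta\ge2^{-k}$ *clear* if $[a-k\delta,a+k\delta]$ misses $Z^*$. A maximal clear interval has a parent that is not clear. Its interpolation nodes are thus points of $\delta\mathbb Z$ within $3k\delta$ of $Z^*$.

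Over all $k+1$ scales there are at most $Cbk^2$ such points. Their rounded values take $Cbk^3$ bits and determine $y$ within $5k2^{-k}$ on every clear interval. The remaining set has measure at most $Cbk2^{-k}$, and there we use the bracket $[-1,1]$. ∎

A *landmark* is a mark frequency $\pi j/L$, a turning frequency (where $x'=0$), or an alias pair. We identify it with its image in the plane, and call the image of an alias pair a *double point*. A sketch is *generic* if $f_0$ has no zero on $\mathbb T$ and distinct landmarks, of the same or different types, have distinct abscissae. In particular, a generic curve has no triple point.

**Lemma 7 (Generic curves and their arcs).** *Lebesgue-almost every sketch is generic. The turning points of a generic sketch cut its curve into at most $4L$ arcs $e$, each the graph of a function $y_e(x)$.*

*Define $\bar y_e:[-L,L]\to[-L,L]$ by truncating $y_e$ at $\pm L$ and using zero outside its domain. There are integers $b_e\ge1$ with $\sum_eb_e\le CL\log L$ such that $Cb_e\log^3L$ bits determine a bracket for $\bar y_e$ of integrated width at most $L^{-3}$.*

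*Proof.* A zero of $f_0$ imposes two real-linear conditions at one free frequency, so it occurs only on a null set. Fix a zero-free $f_0$. A landmark has zero, one, or two free frequencies and imposes equally many real-linear conditions on $f_1$. Two distinct landmarks with the same abscissa impose one more condition than they have free frequencies, whether or not they share a frequency. The conditions are independent, because Hermite interpolation prescribes $\gamma$ and $\gamma'$ freely at four distinct frequencies. A smooth $d$-parameter family of subspaces of codimension $d+1$ has a null union. This proves genericity.

Put $\varrho=|f_0|^2$. Then $x'=A_0/\varrho^2$ and $y'=A_1/\varrho^2$, where $A_0,A_1$ are real trigonometric polynomials of degree at most $2L$. Genericity gives $A_0\not\equiv0$, so there are at most $4L$ arcs. Inside each arc,
$$\frac{d^jy}{dx^j}=\frac{A_j}{A_0^{2j-1}},\qquad A_{j+1}=\varrho^2\big(A_j'A_0-(2j-1)A_jA_0'\big)\qquad(j\ge1).$$
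Thus $\deg A_k\le4kL$.

Take $k=2\lceil4\log_2L\rceil$. Use as breakpoints the arc endpoints, the zeros of $A_k$, and the solutions of $y=\pm L$, ignoring any equation that holds identically. Including the two ends of $[-L,L]$ for each arc, there are at most $CkL$ breakpoints in total. Let $b_e$ count those of $e$. After rescaling, Lemma 6 gives integrated width at most $CL^2b_ek2^{-k}\le L^{-3}$. ∎

**Lemma 8 (Covering).** *Let $p$ and $M\ge1$ be as in (4). There are at most $C^L$ lists $(E_j,E_j')_{0\le j<L}$ of Borel sets, each satisfying*
$$\sum_j\log(1+M\nu(E_j))+\sum_j\log(1+M\nu(E_j'))\le CL, \tag{8}$$
*such that every generic sketch with $N\le K$ has $w_j\in E_j$ and $w_j'\in E_j'$ for all $j$, for at least one list.*

By (8), the product of the $\nu$-measures of any $d$ entries of a list is at most $C^LM^{-d}$.

*Proof.* Fix such a sketch. We use $pK\le L$ and $M\log^4L\le L$.

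*Step 1: a random decomposition.* Keep each arc with probability $p$. Flag each mark and each double point with probability $p$. All choices are independent. The *vertices* are:

- endpoints of kept arcs;
- double points lying on two kept arcs;
- flagged marks;
- flagged double points lying on at least one kept arc.

From each vertex draw one vertical wall upward and one downward, to the next kept arc or to infinity. The *cells* are the components of the complement of the kept arcs and walls. A mark is *lost* if it is flagged or lies on a kept arc. By genericity, every other mark lies in a cell.

Let $n_V$ be the number of vertices. Between consecutive vertex abscissae, the kept arcs are disjoint graphs. In a left-to-right sweep, each vertex closes only the cells adjacent to it and opens at most three. So there are at most $3n_V+1$ cells, each of the form
$$\Delta=\{a<x<a',\ \ y_-(x)<y<y_+(x)\}.$$
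The floor and the ceiling each belong to one kept arc or are infinite. Since vertex abscissae are distinct, a cell has at most four neighbors across walls.

Vertices and wall ends cut the kept arcs into at most $Cn_V$ pieces, each bordering two cells. Let $d_\Delta$ count $\Delta$ itself and its neighbors across such pieces. Then $\sum_\Delta d_\Delta\le C(n_V+1)$.

*Step 2: expected sizes.* Let $n_D$ count the double points on kept arcs, and $n_X$ the lost marks. Directly,
$$\mathbb En_V\le8pL+p^2K+2pL+2p^2K\le13M,$$
$$\mathbb En_D\le2L,\qquad \mathbb En_X\le4M,\qquad \mathbb E\sum_{e\text{ kept}}b_e\le CM\log L .$$

Let $n_W$ count the passages of the full curve through relative interiors of walls. An open vertical ray from a landmark meets distinct arcs at distinct points, and none of these arcs contains the landmark. Whether they are kept is therefore independent of whether the landmark is a vertex. The expected number met before the first kept one is at most $1/p$. Hence $\mathbb En_W\le2\mathbb En_V/p\le26L$.

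The *items* of a cell are the marks inside it and the double points on its floor or ceiling with $a<x<a'$. Let $t_\Delta$ be their number. Condition on the kept arcs and consider the coarser decomposition made without flags. Order the items of a coarse cell by abscissa. A flagged item produces a wall across that cell. Thus the items in positions $i$ and $i'$ are items of one final cell with probability at most $(1-p)^{|i-i'|+1}$. The coarse cells have at most $2L+2n_D$ items in total, so
$$\mathbb E\sum_\Delta t_\Delta^2\le\frac2p(2L+2\mathbb En_D)\le\frac{12L}p .$$

By Markov's inequality, with probability at least $9/10$,
$$n_V,n_X\le CM,\qquad n_D,n_W\le CL,\qquad\sum_{e\text{ kept}}b_e\le CM\log L,\qquad\sum_\Delta t_\Delta^2\le CL/p. \tag{9}$$
Fix any outcome satisfying (9).

*Step 3: describing the cells.* Record the brackets of the kept arcs. By Lemma 7 this takes at most $CM\log^4L\le CL$ bits. For each cell, record its floor, its ceiling, and its lists of neighbors. Also record $a$ and $a'$, truncated to $[-L,L]$ and rounded outward to multiples of $L^{-2}$. This takes at most $CM\log L$ further bits.

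Let $\Delta^+$ consist of the exterior of $[-L,L]^2$, together with the points of that square that lie between the rounded abscissae, on or above the lower bracket of the floor, and on or below the upper bracket of the ceiling. An infinite floor or ceiling imposes no condition. The record determines $\Delta^+$, and
$$\Delta\subset\Delta^+,\qquad\nu(\Delta^+)\le\nu(\Delta)+C/L,\qquad\sum_\Delta\nu(\Delta^+)\le C. \tag{10}$$

*Step 4: describing the itinerary.* Remove from $[0,2\pi)$ the parameter intervals of kept arcs and all preimages of vertices. At most $2n_V+1$ intervals remain. On each, the curve changes cell only through a wall or at a double point on a kept arc. Record the following events in order of frequency:

- the start of an interval, with the index of its first cell;
- a wall passage, with the choice among at most four neighbors;
- a double point on a kept arc, with the choice among the $d_\Delta$ continuations from the current cell $\Delta$;
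- each of the $2L$ marks, with one bit saying whether it is lost.

There are at most $CL$ events, and the starting cells cost at most $CM\log L$ bits. Each event of the third kind occurs at an item of the current cell, and no item is used twice. Since $\log(1+u)\le\sqrt u$, the choices in these events cost at most
$$C\sum_\Delta t_\Delta\sqrt{d_\Delta}\le C\Big(\sum t_\Delta^2\Big)^{1/2}\Big(\sum d_\Delta\Big)^{1/2}\le C\sqrt{LM/p}=CL$$
bits. The complete record thus has at most $CL$ bits, and there are at most $C^L$ records.

*Step 5: the list.* The record identifies the cell $\Delta$ of each mark that is not lost. Assign $\Delta^+$ to that mark, and assign $\mathbb C$ to each lost mark. By (9), (10) and Cauchy–Schwarz, the left side of (8) is at most
$$n_X\log(1+M)+\sum_\Delta t_\Delta\sqrt{M\nu(\Delta^+)}\le CL+C\sqrt{LM/p}\le CL.\qquad∎$$

## SII. Lattice Construction and Lower Bounds on Volume

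Multiplying $h$ by $e^{-i\lfloor(L-1)/2\rfloor\omega}$ changes neither $\gamma$ nor $\|h\|$. We therefore identify each row with an element of the space $\mathcal V$ of trigonometric polynomials with frequencies $-\lfloor(L-1)/2\rfloor,\dots,\lceil(L-1)/2\rceil$. Let $g\in\mathcal V$ be distributed as a row of $G$. Normalize Lebesgue measure $\mathrm{vol}$ on $\mathcal V$ so that $g$ has density $e^{-L\|g\|_2^2}$.

By Bernstein's inequality, $\|g\|_\infty$ is at most twice the maximum of $|g|$ on $4L$ equally spaced points. A union bound, and Šidák's inequality applied to the real and imaginary parts at these points, give
$$\mathbb P(\|g\|_\infty>C\sqrt{\log L})\le L^{-2},\qquad\mathrm{vol}\{\|\xi\|_\infty\le1\}\ge\mathbb P(\|g\|_\infty\le1)\ge c^L. \tag{11}$$
Volume estimates of the second kind go back to Kashin [18].

Let $q=2\lfloor c_0\sqrt L\rfloor$, with $c_0$ a small absolute constant. The grid $\{0,1/q,\dots,(q-1)/q\}^2\subset\mathbb C$ has a Hamiltonian cycle: snake through the columns above the bottom row, then return along that row. Let $\psi:\mathbb T\to\mathbb C$ traverse it at constant speed $v=q/(2\pi)$. Each edge takes time $\tau=2\pi/q^2$. Let $J$ be Jackson's kernel with $r=\lfloor L/4\rfloor$, and put $\phi=J*\psi\in\mathcal V$.

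**Lemma 9 (Stable neighborhood).** *There are $c_0,c_1>0$ such that every pair $f_0,f_1\in\mathcal V$ with*
$$\|f_0-1\|_\infty\le\tfrac12,\qquad\|f_1-\phi f_0\|_\infty\le c_1L^{-1/2} \tag{12}$$
*is regular-GI and has $F\ge cL^{-2}$. It also satisfies $\|\gamma-\psi\|_\infty\le1/(2q)$ and $\|\gamma^{(j)}\|_\infty\le CL^{j-1/2}$ for $j=1,2$.*

*Proof.* An interval of length at most $\tau$ is covered by two consecutive edges, which are parallel or perpendicular. Hence some unit complex number $u$ satisfies $\operatorname{Re}(\bar u\psi')\ge v/\sqrt2$ almost everywhere on it. Frequencies at circular distance at least $\tau/2$ have $\psi$-images at distance at least $1/(3q)$. Indeed, the distance is at least $v\tau/(2\sqrt2)$ on equal or consecutive edges, and at least $1/q$ otherwise.

Choose $c_0$ so small that Jackson's moment bound gives $\|\phi-\psi\|_\infty\le1/(24q)$ and leaves mass at most $1/10$ of $J$ outside $[-\tau/4,\tau/4]$. Then on each interval of length $\tau/2$, some unit $u$ satisfies
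$$\operatorname{Re}(\bar u\phi')\ge(0.9/\sqrt2-0.1)v\ge v/2 .$$
Frequencies at distance at least $\tau/2$ have $\phi$-images at distance at least $1/(4q)$.

The polynomial $f_1-\phi f_0$ has degree at most $L$. Bernstein's inequality and (12) give
$$\|(\gamma-\phi)^{(j)}\|_\infty\le Cc_1L^{j-1/2},\qquad j=0,1,2.$$
Choose $c_1$ so that the first two bounds are at most $1/(16q)$ and $v/4$. Then $\gamma$ separates both near and distant frequencies, and $|\gamma'|\ge v/4$. Since $\gamma$ and $s_+$ are bounded and $\|h\|\ge1/2$, (1) gives $S_LF\ge cL$. The remaining bounds follow from $\|\phi'\|_\infty\le v$ and $\|\phi''\|_\infty\le Lv$. ∎

*Proof of Proposition 3.* Let $\tilde B$ have rows $1$ and $\phi$. Put $A=(\tilde B\tilde B^*)^{1/2}$ and $B_\star=A^{-1}\tilde B$. The sketch $B_\star+\varepsilon G$ has the same row space as $\tilde B+\varepsilon AG$, and $\|A\|\le\sqrt3$. By (11), with probability at least $1-1/L$, both rows of $\varepsilon AG$ have supremum norm at most $C\varepsilon\sqrt{\log L}$. Then (12) holds in the stated range of $\varepsilon$. ∎

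For $\xi,\zeta\in\mathcal V$, define a sketch $B(\xi,\zeta)$ by
$$f_0=1+J*\xi+\xi/L,\qquad f_1=\phi+J*(\psi\xi)+\zeta. \tag{13}$$

**Lemma 10 (A large identifying family).** *The affine map (13) has real Jacobian at least $c^L$. There is $c_2>0$ such that (12) holds whenever $\|\xi\|_\infty\le c_2$ and $\|\zeta\|_\infty\le\frac12c_1L^{-1/2}$. Consequently (6) holds.*

*Proof.* The map is block triangular, with Jacobian $\prod_j(\hat J(j)+1/L)^2$ over the frequencies of $\mathcal V$. At most six of these lie outside $|j|\le2r-2$.

For $|j|\le2r-2$, put $l=2r-2-|j|$. Then $\hat J(j)$ is the number of representations of $l$ as a sum of four integers in $[0,r-1]$, divided by a normalizing number at most $r^3$. There is always one representation, and any choice of the first three integers in $[l/6,l/3]$ gives one. Thus $\hat J(j)\ge c((l+1)/L)^3$. The inequality $d!\ge(d/e)^d$ now bounds the product below by $c^L$.

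Next,
$$f_1-\phi f_0-\zeta=\big[J*(\psi\xi)-\psi\,(J*\xi)\big]+(\psi-\phi)(J*\xi)-\phi\xi/L .$$
Since $\psi$ is $v$-Lipschitz, each term has modulus at most $C\|\xi\|_\infty v/L$. This proves (12) for small $c_2$.

By (11) and scaling in real dimension $2L$, the admissible pairs $(\xi,\zeta)$ have volume at least $(c/L)^L$. The density of $G$ is at least $e^{-CL}$ on their image. Lemma 9 now gives (6). ∎

**Lemma 11 (Alias count under a larger perturbation).** *If $\|\xi\|_\infty\le c_2$ and $L^{-1/2}\le\varepsilon\le1$, then $\mathbb EN(B(\xi,\varepsilon g))\le C_1\varepsilon^2L^2$ for an absolute constant $C_1\ge1$. Consequently the lower bound in (5) holds.*

*Proof.* Here $\gamma=\gamma_0+\varepsilon g/f_0$, where the deterministic curve $\gamma_0$ satisfies the conclusions of Lemma 9. Therefore $\mathbb E|\gamma^{(j)}(\omega)|^2\le C\varepsilon^2L^{2j}$ for $j=1,2$.

For $0<t\le\pi$, put $Z=\gamma(\omega+t)-\gamma(\omega)$ and $\kappa=\min(1,Lt)$. Write the law of $Z$ as $\mathcal{CN}(m,s^2)$. The correlation of $g(\omega)$ and $g(\omega+t)$ has modulus
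$$\frac{|\sin(Lt/2)|}{L\sin(t/2)}\le1-c\kappa^2 .$$
Since $1/2\le|f_0|\le3/2$, it follows that $c\varepsilon\kappa\le s\le C\varepsilon$.

Let $U_1=\gamma'(\omega)-Z/t$ and $U_2=\gamma'(\omega+t)-Z/t$. The quotient $Z/t$ is the average of $\gamma'$ on $[\omega,\omega+t]$, so $\mathbb E|U_i|^2\le C\varepsilon^2L^2\kappa^2$. At a zero of $Z$, its Jacobian in $(\omega,t)$ has modulus at most $|U_1U_2|$. Gaussian regression gives
$$\mathbb E\big[|U_i|^2\mid Z=0\big]\le C\varepsilon^2L^2\kappa^2(1+|m|^2/s^2).$$
The integrand in Rice's formula is thus at most
$$CL^2(1+|m|^2/s^2)e^{-|m|^2/s^2}\le CL^2e^{-c|m|^2/\varepsilon^2}.$$

Now $|m|\ge|\psi(\omega+t)-\psi(\omega)|-1/q$, and $1/q\le C\varepsilon$. The lattice cycle spends time at most $C\rho^2$ in a disc of radius $\rho\ge1/q$. Summing over annuli bounds the integral in $t$ by $C\varepsilon^2L^2$. Integration in $\omega$ proves the first claim.

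For $4C_1L\le K\le L^2$, take $\varepsilon^2=K/(4C_1L^2)$. By Markov's inequality, $N\le K$ and $\|g\|_2\le2$ hold together with probability at least $1/2$. The density of $\varepsilon g$ is at most $\varepsilon^{-2L}$. Hence, for each admissible $\xi$,
$$\mathrm{vol}\{\zeta:\|\zeta\|_2\le2,\ N(B(\xi,\zeta))\le K\}\ge\varepsilon^{2L}/2 .$$
Integrating over $\xi$, with the Jacobian and density bounds used in Lemma 10, gives $\mathbb P(N(G)\le K)\ge(cK/L^2)^L$. For $K<4C_1L$, use (6). ∎

## SIII. Thin Cells and the Information Bound

Write $|E|$ for planar Lebesgue measure and
$$\mathcal I(E)=\iint_{E\times E}\frac{dw\,d\tilde w}{|w-\tilde w|}.$$

**Lemma 12 (Midpoint inequality).** *Let $S=\{j_1<\dots<j_{2n}\}\subset\{0,\dots,L-1\}$ and $S'=\{j_1,j_3,\dots,j_{2n-1}\}$. Let $E_j$ and $E'_j$ be Borel sets, with $E_j$ bounded for $j\in S$ and $E_j'$ bounded for $j\in S'$. For the sketch $G$, the probability that $\|G\|_F\le2$, $w_j\in E_j$ for all $j$, and $w_j'\in E_j'$ for all $j\in S'$ is at most*
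$$C^L\prod_{j\notin S}\nu(E_j)\prod_{j\in S'}|E_j'|^{1/2}\prod_{j\in S}\mathcal I(E_j)^{1/2}. \tag{14}$$

*Proof.* Regard $f_0,f_1$ as polynomials of degree below $L$ in $e^{i\omega}$. Put $z_j=e^{2\pi ij/L}$ and $u_l=e^{i\pi/L}z_{j_{2l-1}}$. Lagrange interpolation gives
$$f_1(u_l)=\sum_jU_{lj}f_1(z_j),\qquad U_{lj}=\frac{-2z_j}{L(u_l-z_j)}.$$
Let $U$ be the $n\times2n$ matrix with columns in $S$. Let $U_{\rm o}$ and $U_{\rm e}$ be its square submatrices with columns in $S'$ and in $S\setminus S'$.

The column nodes $t_1,\dots,t_n$ of either submatrix interlace with $u_1,\dots,u_n$ on the circle. Ptolemy's identity gives
$$|u_l-u_{l'}|\,|t_l-t_{l'}|\ge|u_l-t_{l'}|\,|u_{l'}-t_l|\qquad(l\ne l').$$
By Cauchy's determinant formula, each determinant is therefore at least the product of its diagonal entries in modulus. The $l$th diagonal entry has modulus at least $1/(\pi(j_{2l}-j_{2l-1}))$, and these gaps sum to at most $L$. Thus
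$$|\det U_{\rm o}|,\ |\det U_{\rm e}|\ge c^L. \tag{15}$$

Condition on the values of $f_0,f_1$ at $z_j$ for $j\notin S$. Their constraints supply the first product in (14). For $j\in S$, put $\eta_j=f_0(z_j)$. The pairs $(\eta_j,w_j)$ are independent with density $\pi^{-2}|\eta|^2e^{-|\eta|^2(1+|w|^2)}$. This is at most the $\mathcal{CN}(0,2)$ density of $\eta$. For an upper bound, we may therefore take $\eta\sim\mathcal{CN}(0,2I_{2n})$ and integrate $w$ against Lebesgue measure on $\prod_{j\in S}E_j$.

Let $\pi_\eta$ be the density of the image of that Lebesgue measure under $w\mapsto U\operatorname{diag}(\eta)w$. Given $\eta$, the midpoint constraints confine the image to a translate of $\prod_lf_0(u_l)E'_{j_{2l-1}}$. We need only consider $\eta$ for which $\|f_0\|_2\le2$. Then $\sum_l|f_0(u_l)|^2\le4L$, so the target has measure at most $e^{4L}\prod_{j\in S'}|E_j'|$. By Cauchy–Schwarz, the conditional probability is at most
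$$e^{2L}\prod_{j\in S'}|E_j'|^{1/2}\,\big(\mathbb E\|\pi_\eta\|_{L^2(\mathbb C^n)}^2\big)^{1/2}.$$

Apply Plancherel's theorem and average over $\eta$ first. The resulting Gaussian characteristic function is positive, so Tonelli's theorem gives
$$\mathbb E\|\pi_\eta\|_{L^2(\mathbb C^n)}^2=\iint\frac{dw\,d\tilde w}{(2\pi)^n\det\big(U\operatorname{diag}(|w_j-\tilde w_j|^2)U^*\big)},$$
with $w,\tilde w\in\prod_{j\in S}E_j$. In the Cauchy–Binet expansion of the determinant, keep only the terms of $U_{\rm o}$ and $U_{\rm e}$. By (15), their geometric mean is at least $c^L\prod_{j\in S}|w_j-\tilde w_j|$. The integral is thus at most $C^L\prod_{j\in S}\mathcal I(E_j)$. ∎

From now on $K=0$, so $p=\log^{-4}L$ and $M=L/\log^4L$. Put $Q=[-10,10]^2$ and $n=\lceil L/4\rceil$. For a simple response curve, let $\ell(\omega,y)$ count its points strictly between $\gamma(\omega)$ and $x(\omega)+iy$ on their vertical line. Define
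$$\Phi(\omega)=\int_{-10}^{10}(1-p)^{\ell(\omega,y)}\,dy .$$
Call an index $j$ *$\beta$-good* if $w_j,w_j'\in Q$ and $\Phi(2\pi j/L)\le\beta$.

**Lemma 13 (Thin cells).** *Let $\beta\ge1/L$. The probability that $G$ is GI, $\|G\|_F\le2$, and at least $0.8L$ indices are $\beta$-good is at most*
$$C^LM^{-L}\big(\beta\sqrt M\log L\big)^n .$$

*Proof.* Fix a generic sketch in this event and run the construction of Lemma 8. Let $H_j$ be the length of the part with $|y|\le10$ of the vertical section, through $w_j$, of its cell. Put $H_j=0$ if the mark is lost. A point belongs to that section only if no intervening arc is kept. Hence $\mathbb EH_j\le\Phi(2\pi j/L)$.

A good index thus has $H_j>100\beta$ with probability at most $1/100$. With probability at least $9/10$, this happens for at most $0.1L$ good indices. Choose an outcome for which (9) also holds. Only $o(L)$ marks are lost, so there is a set $S$ of $2n$ good indices with $w_j$ not lost and $H_j\le100\beta$. Append $S$ to the record. There are still at most $C^L$ records.

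For $j\in S$, let $X_j$ be the set of abscissae at which the floor bracket or the ceiling bracket of its cell is wider than $1/L$. By Lemma 7, $X_j$ has length at most $2L^{-2}$. Let $\tilde E_j$ be the union of the vertical sections of $E_j\cap Q$ that either lie over $X_j$ or have length at most $102\beta$. The record determines $\tilde E_j$. It contains $w_j$, because $H_j+2/L\le102\beta$.

For $z\in Q$, the part over $X_j$ has area at most $CL^{-2}$ and contributes at most $C/L$ to $\int_{\tilde E_j}|w-z|^{-1}dw$. The strip $|\operatorname{Re}(w-z)|\le1/L$ contributes at most $C\log L/L$. The remaining short sections contribute at most $C\beta\log L$. Lebesgue measure and $\nu$ are comparable on $Q$, so
$$\mathcal I(\tilde E_j)\le C\nu(E_j)\,\beta\log L,\qquad|E_j'\cap Q|\le C\nu(E_j').$$

Apply Lemma 12 with $\tilde E_j$ for $j\in S$ and with $E_j'\cap Q$ for $j\in S'$. By (8), each record contributes at most
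$$C^LM^{-(L-2n)}\,M^{-n/2}\,M^{-n}(\beta\log L)^n=C^LM^{-L}\big(\beta\sqrt M\log L\big)^n .$$
Summing over the records proves the lemma. ∎

*Proof of Theorem 5.* Since $F<6/L$, we may assume $\lambda\le6L$. Let $\mathcal A$ be the event in (7), intersected with $\{\frac12\le s_-^2\le s_+^2\le2\}$. The latter event is independent of the row space and has probability at least $1/2$. It therefore suffices to bound $\mathbb P(\mathcal A)$. On $\mathcal A$, we have $\|G\|_F\le2$, and (1) gives $\|h\|^2\sigma^2\ge c\lambda L$ at every frequency.

Both $\mathcal A$ and the law of $G$ are invariant under $h(\omega)\mapsto Vh(\omega+\theta)$, for $V\in U(2)$ and $\theta\in\mathbb T$. Fix a sketch in $\mathcal A$ and transform it by independent uniform $V$ and $\theta$. For almost every $V$, the curve avoids infinity. Changing variables from $\omega$ to $x$ on its arcs, and summing one geometric series above and one below each point of $Q$, gives
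$$\int_{\{|x(\omega)|\le10\}}\Phi(\omega)|x'(\omega)|\,d\omega\le\frac{2|Q|}{p}. \tag{16}$$

At a fixed frequency $2\pi j/L$, each of the following five events has probability at most $1/100$:

- $w_j\notin Q$, because $w_j$ has law $\nu$;
- $w_j'\notin Q$, for the same reason;
- $\|h\|^2>400$, because the mean of $\|h\|^2$ is at most $4$;
- $|x'|<|\gamma'|/100$, because $\arg\gamma'$ is uniform;
- $|x|\le10$ and $\Phi|x'|>C/p$, by (16) and Markov's inequality.

If none occurs, then $|x'|\ge\sigma/100\ge c\sqrt{\lambda L}$. The index $j$ is then $\beta$-good with
$$\beta=\frac{C}{p\sqrt{\lambda L}}\ge\frac1L .$$
The expected number of other indices is at most $0.05L$. Hence, with probability at least $3/4$ over $(V,\theta)$, at least $0.8L$ indices are $\beta$-good.

By invariance, Fubini's theorem and Lemma 13,
$$\mathbb P(\mathcal A)\le\Big(\frac{C\log^4L}{L}\Big)^L\big(C\lambda^{-1/2}\log^3L\big)^n .$$
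Since $L/4\le n\le L/3$ and $\lambda\ge1$, this proves (7). ∎
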